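# Sharp Finite-Sample Learning Curves for Feature-Subsampled Ridge Ensembles of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruben and Pehlevan obtained a formula for the generalization error of an ensemble of ridge predictors that see different linear measurements of the same noisy data. Its rigorous derivation requires the proportional limit, a fixed number of members, Gaussian data and bounded spectra. We prove the formula at finite sample size for all covariances, masks, ensemble sizes and penalties, including zero, and for non-Gaussian data. The square root of the error differs from its predicted value by at most a constant times a weighted average of one-member quantities. The bound contains no logarithms or condition numbers, and least squares attains it. It remains informative when the ensemble is far more accurate than its members, and when members are close to their interpolation thresholds. As applications, we justify the replica learning curves for equicorrelated data. We also show that $k$ ridgeless members with evenly spread sizes on $M$ features leave a double-descent peak of order $1+M/k^2$.

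## 1 Introduction

A feature-subsampling ensemble trains several predictors on different subsets of the features and averages their outputs [2]. Ruben and Pehlevan [1, Proposition 1] computed the error of such an ensemble of ridge regressors with the replica method. For bounded spectra they also derived it from the asymptotic theorem of Loureiro et al. [3].

The main uses of the formula lie outside this rigorous range. Equicorrelated data have an unbounded spectrum. The best ensemble can be very large, and its error can be much smaller than that of each member. A heterogeneous ensemble without regularization has members near their interpolation thresholds at many sample sizes. We give one finite-sample theorem that covers these situations (Proposition 1) and specialize it to equicorrelated data (Proposition 2). Section 3 shows that its rates are optimal. Section 4 determines how many heterogeneous members are needed to flatten double descent.

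Our contributions are the following:

- We prove the ensemble formula with constants that do not depend on the dimension, spectra, masks, teacher, penalties or number of members.
- We control the square root of the ensemble error directly. Away from interpolation, with $P$ samples and members of error $Q$, the relative error vanishes once the ensemble error is much larger than $Q/P$. Adding optimal bounds for the $k^2$ pairwise terms reaches only $Q/\sqrt P$.
- For evenly spread ridgeless members, we show that order $\sqrt M$ members are necessary and sufficient for a bounded learning curve.

**Related works:** The closest results are [1, 3]. Asymptotic ensemble errors have also been studied for random subsets [4], asymptotically free sketches [5], groups of features [6], and model averaging across the interpolation threshold [7]. For one predictor, Cheng and Montanari [8] and Misiakiewicz and Saeed [9] prove dimension-free bounds. Their errors contain logarithms and factors that depend on the spectrum and the penalty. Cheng [10] and Stark and Dörnemann [11] quantify products of two resolvents of one sample covariance matrix. An ensemble requires resolvents of different, dependent matrices, as well as control of cancellations among their products.

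Our proof reveals the samples one at a time while moving the spectral parameter. This idea is due to [8], and a deterministic path of the kind we use appears in [10]. One step uses the barrier method of [12, 13]. We add one-step identities that remain accurate near interpolation, and a positive definite kernel argument that treats the whole ensemble at once.

## 2 Learning Curves at Finite Sample Size

### 2.1 Problem Setup

We use the model of [1], allowing non-Gaussian data and unequal weights. Let $z=(z_\psi,z_\sigma,z_\epsilon,z_{\xi,1},\dots,z_{\xi,k})\in\mathbb R^d$ have independent coordinates of mean zero and variance one. The features, feature noise, label and readout noises are

$$\psi=\Sigma^{1/2}z_\psi\in\mathbb R^M,\qquad \sigma=\Sigma_0^{1/2}z_\sigma,\qquad y=f^*+\zeta z_\epsilon,\qquad \xi_r=\eta_rz_{\xi,r},$$

where $f^*=w^{*\top}\psi/\sqrt M$. We write $\|\cdot\|_p$ for the $L^p$ norm and use two assumptions, both satisfied by Gaussian data.

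- **(M)** For every $q$, each coordinate of $z$ has $L^q$ norm at most $\mu_q<\infty$.
- **(D)** Each coordinate of $z$ has a density bounded by $\mu_*$.

Member $r$ has a deterministic mask $A_r\in\mathbb R^{N_r\times M}$. Define $\Phi_r$ and $\theta_r$ by

$$\Phi_rz=A_r(\psi+\sigma)/\sqrt{N_r},\qquad \theta_r^\top z=y-\xi_r,$$

and put $\Omega_r=\Phi_r^\top\Phi_r$. Given independent copies $z_1,\dots,z_P$ of $z$, the member learns

$$\hat w_r=\arg\min_w\ \sum_{i=1}^P(w^\top\Phi_rz_i-\theta_r^\top z_i)^2+\lambda_r|w|^2 .$$

At a fresh point it predicts $f_r=\hat w_r^\top\Phi_rz+\xi_r$. The ensemble predicts $\sum_ra_rf_r$, where the deterministic real weights $a_r$ sum to one. Its generalization error is

$$E_g=\sum_{r,s}a_ra_sE_{rs},\qquad E_{rs}=\mathbb E_z[(f_r-f^*)(f_s-f^*)].$$

These quantities are random through the training set. Since $y-f_r=e_r^\top z$ with $e_r=\theta_r-\Phi_r^\top\hat w_r$, we have

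$$E_{rs}=\langle e_r,e_s\rangle-\zeta^2,\qquad e_r=\Big(I+\lambda_r^{-1}\Omega_r\sum_iz_iz_i^\top\Big)^{-1}\theta_r. \tag{1}$$

Every quantity at $\lambda_r=0$ is defined as its limit as $\lambda_r\downarrow0$.

### 2.2 Main Result

Define $\kappa_r$ and $H_r$ by

$$H_r=\Omega_r(\Omega_r+\kappa_rI)^{-1},\qquad \operatorname{tr}H_r+\lambda_r/\kappa_r=P, \tag{2}$$

which has a unique positive solution when $\lambda_r>0$. Set

$$\bar b_r=(I-H_r)\theta_r,\qquad \gamma_{rs}=\frac{\operatorname{tr}H_rH_s}{P},\qquad Q_{rs}=\frac{\langle \bar b_r,\bar b_s\rangle}{1-\gamma_{rs}}.$$

The predicted errors are $\bar E_{rs}=Q_{rs}-\zeta^2$ and $\bar E_g=\sum_{r,s}a_ra_s\bar E_{rs}$. Their accuracy is governed by

$$Q_r=Q_{rr},\qquad \Delta_r=P(1-\gamma_{rr}),\qquad W=\sum_r|a_r|\sqrt{Q_r/\Delta_r}.$$

We assume $\Delta_r>0$. This excludes only the case $\lambda_r=0$, $\operatorname{rank}\Omega_r=P$.

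**Proposition 1.** *Fix $p\ge2$. There are constants $C$ and $\Delta_*$, depending only on $p$ and the constants in the assumptions used, with the following properties.*

*(i) Under (M), for every $t>0$,*

$$\mathbb P\Big(\big|\sqrt{E_g}-\sqrt{\bar E_g}\big|>tW\Big)\le C\Big(t^{-p}+\sum_r\Delta_r^{-p}\Big).$$

*(ii) Under (M) and (D), if every $\Delta_r\ge\Delta_*$, then*

$$\big\|\sqrt{E_g}-\sqrt{\bar E_g}\big\|_p\le CW, \tag{3}$$

*and for all $r,s$,*

$$\|E_{rs}-\bar E_{rs}\|_p\le C\sqrt{\frac{Q_rQ_s}{\min(\Delta_r,\Delta_s)}},\qquad |\mathbb EE_{rs}-\bar E_{rs}|\le C\frac{\sqrt{Q_rQ_s}}{\min(\Delta_r,\Delta_s)}. \tag{4}$$

*Proof.* Appendix A constructs a path from $\bar b_r$ to $e_r$. Appendix B controls the traces along this path. Appendix C deduces the statements. ∎

*Remark 1.* This is the formula of [1]. With $\hat q_r=1/(M\kappa_r)$ and $q_r=\kappa_r\operatorname{tr}H_r$, equation (2) is their saddle-point system. Writing $f^*=\theta^\top z$, we have

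$$\bar E_{rs}=\frac{\gamma_{rs}\zeta^2+\delta_{rs}\eta_r^2+\theta^\top(I-H_r)(I-H_s)\theta}{1-\gamma_{rs}}.$$

Expanding the last product gives the expression in their Proposition 1.

*Remark 2.* By (3), $E_g-\bar E_g$ is of order at most $\sqrt{\bar E_g}\,W+W^2$. Suppose the weights are nonnegative, $\Delta_r\asymp P$ and $Q_r\asymp Q$. The relative error then vanishes when $\bar E_g\gg Q/P$. Summing the first bound in (4) would require $\bar E_g\gg Q/\sqrt P$.

*Remark 3.* The number $\Delta_r$ measures the distance to the interpolation threshold in samples. For least squares with $N_r<P$ nondegenerate features it equals $P-N_r$. Part (ii) only asks that it exceed a constant. A member near its threshold affects $W$ in proportion to its own weight.

### 2.3 Equicorrelated Data

Consider Gaussian data with

$$\Sigma=s_0[(1-c)I+c\mathbf 1\mathbf 1^\top],\qquad \Sigma_0=\omega_0^2I,\qquad v_0:=s_0(1-c)+\omega_0^2>0.$$

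Let each mask select $N_r$ coordinates. Assume that $P\asymp M$, that $|w^*|^2=O(M)$, and that the penalties and noise levels are bounded. Here and in Section 4, constants may depend on these fixed parameters and on the constant $\nu$ below. They do not depend on $M$, $k$ or the masks.

**Proposition 2.** *In this model the following hold for all large $M$.*

*(a) Fix $\nu>0$. Suppose each member has $N_r\ge\nu M$, and either $\lambda_r\ge\nu$ or $|N_r-P|\ge\nu M$. Then for every $k$ and all nonnegative weights,*

$$\|E_g-\bar E_g\|_p=O(M^{-1/2}),\qquad |\mathbb EE_g-\bar E_g|=O(M^{-1}).$$

*(b) If $a_r=1/k$ and $N_r=M/k\le P/2$, then $\|\sqrt{E_g}-\sqrt{\bar E_g}\|_p=O(\sqrt{k/M})$.*

*Proof.* The matrix $\Phi_r\Phi_r^\top$ has $N_r-1$ eigenvalues $v_0/N_r$ and one eigenvalue $v_0/N_r+s_0c$. Hence (2) gives $\kappa_r\le(\lambda_r+v_0)/(P-1)$. If $N_r>P$, the repeated eigenvalue of $H_r$ is at most $P/N_r$, so $\operatorname{tr}H_r^2\le1+P^2/N_r$. Therefore

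$$\Delta_r\ge\max\Big\{\frac{(P-1)\lambda_r}{\lambda_r+v_0},\ \ P-N_r,\ \ \frac{P(N_r-P)}{N_r}-1\Big\}. \tag{5}$$

Next,

$$|\bar b_r|^2\le\theta_r^\top(I-H_r)\theta_r=\min_w\big(|\theta_r-\Phi_r^\top w|^2+\kappa_r|w|^2\big).$$

Take $w=\rho\sqrt{M/N_r}\,\mathbf 1$, where $\rho$ is the mean entry of $w^*$. The coefficient vector of $\psi$ in the residual is then orthogonal to $\mathbf 1$, so it does not meet the large eigenvalue of $\Sigma$. The coefficient vectors of $\psi$ and $\sigma$ have squared norms $O(M/N_r)$, and $\kappa_r|w|^2=O(1)$. Thus

$$|\bar b_r|^2=O(M/N_r). \tag{6}$$

In both cases $\Delta_r\asymp M$. We have $Q_r=O(1)$ in (a) and $Q_r=O(k)$ in (b). Apply (4) and (3), respectively. ∎

Proposition 2 of [1] evaluates the large-$M$ limit of $\bar E_{rs}$ in this model. Part (a) justifies the resulting learning curves for $c>0$, where the spectrum is unbounded. Part (b) covers the trade-off between ensembling and subsampling for every $k=o(M)$. Summing pairwise bounds would require $k=o(\sqrt M)$.

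## 3 Least squares attains the error bounds

**Proposition 3.** *For every $k$, $P$ and integer $2\le\Delta<P$, there is a Gaussian problem with all $\Delta_r=\Delta$ and $\operatorname{Var}\sqrt{E_g}\ge cW^2$, where $c>0$ is absolute. If $\Delta\le P/2$, it also satisfies $\mathbb EE_{rs}-\bar E_{rs}\ge\sqrt{Q_rQ_s}/(2\Delta)$.*

*Proof.* Take $\Sigma=I$, $\Sigma_0=0$, $w^*=0$, $\zeta=1$, $\eta_r=\lambda_r=0$ and $a_r=1/k$. Give all members the same $N=P-\Delta$ features. Then $Q_{rs}=P/\Delta$, $\bar E_g=N/\Delta$ and $W=\sqrt P/\Delta$.

By Hotelling's law, $E_g=E_{rs}$ is distributed as a ratio $\chi_N^2/\chi^2_{\Delta+1}$ of independent chi-square variables. Its mean is $N/(\Delta-1)$, which gives the second claim. Moreover,

$$\operatorname{Var}\sqrt{E_g}=\operatorname{Var}(\chi_N)\,\mathbb E\chi_{\Delta+1}^{-2}+(\mathbb E\chi_N)^2\operatorname{Var}(\chi_{\Delta+1}^{-1})\asymp\frac1\Delta+\frac N{\Delta^2}=W^2.\qquad∎$$

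So no deterministic formula satisfies (3) in general with a bound of smaller order.

## 4 Order √M heterogeneous members flatten double descent

Ruben and Pehlevan proposed spreading the sizes $N_r$ to mitigate double descent. Chen, Jiang and Zhang [7] likewise observe a reduced peak under averaging when singular models are removed. Proposition 1 gives the height of the peak as a function of $k$. Some removal is needed in general, since the mean error in Section 3 is infinite when $P-N=1$.

**Proposition 4.** *In the equicorrelated model, fix $\zeta>0$ and $\nu\in(0,1/2]$. There is an integer $L$ such that the following holds for all large $M$ and all $k\ge4L$. Let all $\lambda_r=0$, and let*

$$\nu M\le N_1<\dots<N_k\le M,\qquad N_{r+1}-N_r\ge\nu M/k,$$

*with arbitrary overlaps between the masks. At sample size $P$, remove the members with $|N_r-P|<L$ and weight the others equally. Then, uniformly over $\nu M\le P\le2M$,*

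$$\big\|\sqrt{E_g}-\sqrt{\bar E_g}\big\|_2=O\Big(\frac{\sqrt M}k+\frac{\log M}{\sqrt M}\Big),$$

*and*

$$\max_{\nu M\le P\le2M}\mathbb EE_g\asymp1+\frac M{k^2}.$$

*Proof.* The constants below do not depend on $L$, provided $L$ is large. At least $k/2$ members remain. On each side of $P$, number them $j=0,1,\dots$ by their distance from $P$. By (5), member $j$ has $\Delta_r\ge c(L+jM/k)$. By (6), $|\bar b_r|=O(1)$. Hence

$$W\le\frac Ck\sum_{j<k}\frac{\sqrt M}{L+jM/k}\le C\Big(\frac{\sqrt M}{kL}+\frac{\log M}{\sqrt M}\Big), \tag{7}$$

and (3) gives the first claim. Since $P(1-\gamma_{rs})\ge(\Delta_r+\Delta_s)/2$,

$$\bar E_g\le\frac C{k^2}\sum_{i,j<k}\frac M{L+(i+j)M/k}\le C\Big(1+\frac M{k^2L}\Big).$$

Together with (3) and (7), this gives the upper bound on $\mathbb EE_g$.

For the lower bound take $P=N_1+L$. The matrix $(\gamma_{rs})$ is positive semidefinite with nonnegative entries. By Remark 1 and the Schur product theorem,

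$$\bar E_g\ge\zeta^2\sum_{r,s}a_ra_s\frac{\gamma_{rs}}{1-\gamma_{rs}}.$$

The term $r=s=1$ of the sum is at least $N_1/(k^2L)$. The sum is also at least $|\sum_ra_rH_r|_F^2/P\ge\nu^2/2$, because $\sum_ra_rH_r$ has rank at most $M$ and trace at least $\nu M$. Thus

$$\sqrt{\bar E_g}\ge c\Big(1+\frac{\sqrt M}{k\sqrt L}\Big).$$

Choose $L$ large and then $M$ large. By (7), the right side of (3) is at most half of this lower bound, so $\mathbb EE_g\ge\bar E_g/4$. ∎

## 5 Conclusion

The ensemble formula of [1] holds at finite sample size, with an optimal error that is a weighted sum of one-member contributions. This allows it to be used for strongly correlated data, for large ensembles and across interpolation thresholds.

Three restrictions remain. We require independent latent coordinates with all moments finite, whereas [8, 9] allow some dependence for a single predictor. The masks and weights may not depend on the training set. Finally, the result does not describe members within a bounded distance of their thresholds, whose errors need not concentrate.

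## Appendix A: A path from the formula to the trained ensemble

### A.1 Reductions

We allow arbitrary $\Omega_r\succeq0$, $\theta_r\in\mathbb R^d$ and $a_r\in\mathbb R$. We compare $\langle e_r,e_s\rangle$ with $Q_{rs}$, and we compare

$$F=\Big|\sum_ra_re_r\Big|\qquad\text{with}\qquad\bar F=\Big(\sum_{r,s}a_ra_sQ_{rs}\Big)^{1/2}.$$

To recover Proposition 1, add a member $0$ with $\Omega_0=0$, $\lambda_0=1$, $\theta_0^\top z=\zeta z_\epsilon$ and $a_0=-1$. Then $F^2=E_g$ and $\bar F^2=\bar E_g$. This member has $\Delta_0=P$ and adds $\zeta/\sqrt P\le W$ to $W$.

It suffices to treat $\lambda_r>0$ and $\Omega_r\succ0$. Indeed, replace $\Omega_r$ by $\Omega_r+\varepsilon I$, let $\varepsilon\downarrow0$, and then take any ridgeless limits. All quantities converge. The tail and moment bounds pass to the limit by Fatou's lemma. The mean bound passes to the limit by the uniform integrability supplied by the first part of (4).

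Scaling $(\Omega_r,\lambda_r)$ by a common factor changes neither $e_r$ nor $H_r$, so we take $\kappa_r=1/P$. We also assume that every $\Delta_r$ exceeds a large constant, since otherwise part (i) is trivial.

### A.2 Tools

Time $n$ counts the unread samples and runs from $P$ down to $0$. Let $\mathcal F_n=\sigma(z_{n+1},\dots,z_P)$, with conditional expectation $\mathbb E_n$. The step from $n$ to $n-1$ reads $z=z_n$. A prime denotes the value at time $n-1$.

We use two kinds of bounds.

- For an $\mathcal F_n$-measurable $Y\ge0$, $X=O_n(Y)$ means $\mathbb E_n|X|^q\le C_qY^q$ for every $q$.
- For a number $y$, the scalar relation $X\prec y$ means $\|X\|_q\le C_qy$ for every $q$.

Both kinds can be multiplied, by Hölder's inequality. Plain $O(\cdot)$ is a pointwise bound. Until Section C.4, constants depend only on the moment order and on (M).

Put $\varphi(B)=z^\top Bz-\operatorname{tr}B$. For $\mathcal F_n$-measurable $B,v,w$,

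$$\varphi(B)=O_n(|B|_F),\qquad v^\top z=O_n(|v|),\qquad \mathbb E_n[\varphi(B)(v^\top z)(w^\top z)]=O(\|B\||v||w|). \tag{8}$$

The first bound is [14, Lemma B.26], and it implies the second. The last expectation equals $v^\top(B+B^\top)w+\sum_jc_jB_{jj}v_jw_j$, where $c_j$ is the fourth cumulant of coordinate $j$.

**Lemma 1.** *Let $q\ge2$, and let $Y_n$ be $\mathcal F_n$-measurable for $n\le n_+$. Suppose that, with nonnegative numbers $\alpha_n,\beta_n,\nu_n$,*

$$\|\mathbb E_nY_{n-1}\|_q\le(1+\alpha_n)\|Y_n\|_q+\beta_n,\qquad \|Y_{n-1}-\mathbb E_nY_{n-1}\|_q^2\le\alpha_n\|Y_n\|_q^2+\nu_n^2.$$

*Then, with sums over $n<j\le n_+$,*

$$\|Y_n\|_q\le e^{q\sum\alpha_j}\Big(\|Y_{n_+}\|_q+\sum\beta_j+\big(q\sum\nu_j^2\big)^{1/2}\Big).$$

*Proof.* If $\mathbb E[\xi\mid X]=0$, then $\|X+\xi\|_q^2\le\|X\|_q^2+(q-1)\|\xi\|_q^2$ [15, Proposition 2.1]. Hence

$$\|Y_{n-1}\|_q^2\le\big((1+q\alpha_n)\|Y_n\|_q+\beta_n\big)^2+q\nu_n^2.$$

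Induct, using $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$ for $a,b\ge0$. ∎

### A.3 The path

Dropping the member index, define

$$\Lambda_n=\Omega^{-1}+\lambda^{-1}\sum_{i>n}z_iz_i^\top,\qquad R_n=(\Lambda_n+nI)^{-1},\qquad b_n=R_n\Omega^{-1}\theta,$$

$$\tau_n=\lambda+\operatorname{tr}R_n,\qquad m=n+\Delta.$$

Then $R_P=H/P$, $\tau_P=1$, $b_P=\bar b$ and $b_0=e$. For $n\ge1$ put

$$S=(\Lambda_n+(n-1)I)^{-1},\qquad T=(n-1)S\preceq I,\qquad \ell=\lambda+z^\top Sz.$$

The resolvent identity and the Sherman–Morrison formula give

$$S-R=RS,\qquad R'=S-\ell^{-1}Szz^\top S,\qquad b'=(I-\ell^{-1}Szz^\top)(I+S)b. \tag{9}$$

For two members, possibly equal, let $x_{rs}=\operatorname{tr}R_rR_s$ and $\omega=1/(m_rm_s)$. The corresponding deterministic quantities are

$$\Delta_{rs}=P(1-\gamma_{rs}),\qquad J_{rs}=\frac{\gamma_{rs}}{\Delta_{rs}},\qquad K_{rs}=1+nJ_{rs},\qquad \bar x_{rs}=\frac{J_{rs}}{K_{rs}}=\frac{\gamma_{rs}}{\Delta_{rs}+n\gamma_{rs}}.$$

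Note that $x_{rs}=\bar x_{rs}$ at time $P$. The matrix $(\gamma_{rs})$ is a Gram matrix with entries in $[0,1)$. Hence $J$ and $K$ are positive semidefinite, and $\Delta_{rs}\ge(\Delta_r+\Delta_s)/2$. Directly from the definitions,

$$\Delta_{rs}+n\gamma_{rs}\ge\max(n,\Delta_{rs}),\quad \bar x_{rs}\le\frac1{n+\Delta_{rs}}\le\frac2{\max(m_r,m_s)},\quad \bar x'-\bar x=\bar x\bar x',\quad K_{rr}\le\frac{m_r}{\Delta_r}. \tag{10}$$

### A.4 Active members

Let $A_*\ge2$ be the constant fixed in the proof of Lemma 4. It depends only on $\mu_4$. A member is *active* at time $n$ if $\ell\ge1/2$ in all steps taken so far and if, at every time from $P$ down to $n$,

$$|\tau-1|\le\frac{\sqrt\Delta}m,\qquad |x_{rr}-\bar x_{rr}|\le\frac{\sqrt\Delta}{m^2},\qquad \|R\|\le\frac{A_*}m. \tag{11}$$

Call this event $\mathcal A_n$. Every member is active at time $P$. Put $\mathcal A^+_{n-1}=\mathcal A_n\cap\{\ell\ge1/2\}$, which contains $\mathcal A_{n-1}$, and put $\mathcal A_P^+=\mathcal A_P$.

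Let $g=1+m|\tau-1|$. For an active member $g\le1+\sqrt\Delta$. Also $S\preceq2R$, because we may assume $\Delta\ge2A_*$. Therefore

$$\|S\|=O(1/m),\quad \operatorname{tr}S=O(1),\quad |S|_F=O(m^{-1/2}),\quad \lambda+\operatorname{tr}S=1+O(g/m). \tag{12}$$

Using $\operatorname{tr}S^2\ge x_{rr}$ together with (10) and (11),

$$\lambda+\operatorname{tr}S(I-T)\le1-n\bar x_{rr}+O(\sqrt\Delta/m)=O(\Delta/m). \tag{13}$$

For two active members, in either order,

$$\operatorname{tr}S_rS_s=x_{rs}+O(\omega),\qquad 0\le x_{rs}\le\frac1{m_s}+\frac{C\Delta_s}{m_s^2}. \tag{14}$$

The first statement follows from (9) and (12). For the second, use $x_{rs}\le\tau_s/n$ if $n\ge\Delta_s$, and $x_{rs}\le2A_*/m_s$ otherwise. For a pair we write $g=g_r+g_s$.

Put $\chi=1/\max(\ell,1/2)$. Since $\ell-1=\varphi(S)+O(g/m)$,

$$\chi=1+O_n(m^{-1/2}),\qquad \chi=1-\varphi(S)+O_n(g/m). \tag{15}$$

Consequently, if $U=\bar U+\varphi(B)$ with $\bar U$ and $B$ measurable at time $n$, then

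$$\chi U-\bar U=O_n\big(|\bar U|m^{-1/2}+|B|_F\big),\qquad \mathbb E_n[\chi U]-\bar U=O\big(|\bar U|g/m+|B|_Fm^{-1/2}\big). \tag{16}$$

**Convention.** Several exact identities below express a quantity $Y'$ using $1/\ell$. We apply Lemma 1 to a modified sequence. Its value at time $n-1$ is obtained from the identity by replacing $1/\ell$ with $\chi$, and then multiplying by the indicator that the members concerned are active at time $n$. The modified sequence equals $Y$ whenever $\mathcal A^+$ holds for those members. It therefore suffices to estimate one step for active members, and the conclusion holds on $\mathcal A^+$.

## Appendix B: Traces along the path

### B.1 One member

**Lemma 2.** *We have $m|\tau-1|\,\mathbf 1_{\mathcal A^+}\prec\sqrt{\Delta/m}$. In particular, $g\mathbf 1_{\mathcal A}\prec1$.*

*Proof.* Let $Y=m(\tau-1)$ and $B=S-(m-1)S^2$. By (9), $\tau'-\tau=\operatorname{tr}RS-z^\top S^2z/\ell$. This rearranges to

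$$Y'-Y=\frac{\lambda+z^\top Bz}\ell-(\lambda+\operatorname{tr}B)+\operatorname{tr}RB.$$

Since $B=S(I-T)-\Delta S^2$, (12) and (13) show that $\lambda$ and the trace norm of $B$ are $O(\Delta/m)$. Also $\|B\|=O(1/m)$, so $|B|_F=O(\sqrt\Delta/m)$.

By (16), the increment is $O_n(\sqrt\Delta/m)$, and its conditional mean is

$$O\big(\Delta(1+|Y|)/m^2+\sqrt\Delta\,m^{-3/2}\big).$$

Apply Lemma 1 with $Y_P=0$, $\alpha_n=C\Delta/m^2$, $\beta_n=C\sqrt\Delta\,m^{-3/2}$ and $\nu_n=C\sqrt\Delta/m$. ∎

### B.2 Two members

**Lemma 3.** *For all $r,s$,*

$$(x_{rs}-\bar x_{rs})\,\mathbf 1_{\mathcal A_r^+\cap\mathcal A_s^+}\prec\omega\sqrt{\frac{\Delta_{rs}}{n+\Delta_{rs}}}.$$

*Proof.* Write $x=x_{rs}$, $\mathsf D=\Delta_{rs}$ and $n_0=\lceil\mathsf D\rceil\le P$.

*Steps with $n>n_0$.* Here $m_r\asymp m_s\asymp n$ and $g=O(\sqrt{\mathsf D})$. Put

$$D=n-n^2x,\qquad \bar D=n-n^2\bar x=n/K_{rs},\qquad Y=D-\bar D,\qquad h=\mathsf D+|Y|.$$

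By (10) and (14), we have $0\le\bar D\le\mathsf D$, $h=O(n)$ and

$$\bar D-\bar D'=\frac1{K_{rs}K_{rs}'}=\frac{\bar D^2}{n^2}+O(\mathsf D^2/n^3).$$

Define the following, and likewise with $r$ and $s$ exchanged:

$$V_r=R_r(I-T_r),\qquad U_r=z^\top S_rT_s(I-T_r)z,\qquad \hat U_r=\lambda_r+z^\top S_r(I-T_s)z.$$

By (9), $nR_r=T_r+V_r$ and $(n-1)R_r'=T_r-T_rzz^\top S_r/\ell_r$. Using $z^\top S_rT_sz=\ell_r-\hat U_r$, the second identity gives

$$(n-1)^2x'=\operatorname{tr}T_rT_s-1+\frac{U_r}{\ell_r}+\frac{U_s}{\ell_s}+\frac{\hat U_r\hat U_s}{\ell_r\ell_s}.$$

Subtracting $n^2x=\operatorname{tr}(T_r+V_r)(T_s+V_s)$, we obtain

$$D-D'=\Big(\frac{U_r}{\ell_r}-\operatorname{tr}V_rT_s\Big)+\Big(\frac{U_s}{\ell_s}-\operatorname{tr}V_sT_r\Big)+\frac{\hat U_r\hat U_s}{\ell_r\ell_s}-\operatorname{tr}V_rV_s. \tag{17}$$

We estimate the terms of (17). By (13), $\mathbb E_nU_r=O(\mathsf D/n)$, and both $\mathbb E_nU_r-\operatorname{tr}V_rT_s$ and $\operatorname{tr}V_rV_s$ are $O(\mathsf D/n^2)$. By (12) and (14),

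$$0\le\mathbb E_n\hat U_r=\frac{D+O(g)}n=O(h/n). \tag{18}$$

Furthermore, $|S_r(I-T_s)|_F^2\le\|S_r\|\,\mathbb E_n\hat U_r$ and $S_rT_s(I-T_r)=T_rS_s(I-T_r)$. So the matrices of all four quadratic forms have Frobenius norm $O(\sqrt h/n)$.

Let $\epsilon_n=\sqrt{\mathsf D}\,n^{-3/2}$. By (16), each form multiplied by its $\chi$ differs from the conditional mean of the form by $O_n(\sqrt h/n)$. The conditional mean of this difference is

$$O\big(hg/n^2+\sqrt h\,n^{-3/2}\big)=O\big(\epsilon_n(g+|Y|)\big).$$

The product of two such differences is $O_n(h/n^2)$. By (18), $\mathbb E_n\hat U_r\,\mathbb E_n\hat U_s=D^2/n^2+O(hg/n^2)$. Thus (17) becomes

$$Y'=\Big(1-\frac{D+\bar D}{n^2}\Big)Y+X,\qquad X=O_n(\sqrt h/n),\qquad \mathbb E_nX=O\big(\epsilon_n(g+|Y|)\big).$$

We have $-Cg\le D\le n$ by (18), so the coefficient of $Y$ lies in $[0,1+C\epsilon_n]$. Also $h\le2\mathsf D+Y^2$ and $\sum_{n>n_0}\epsilon_n=O(1)$. Use Lemma 2 to bound $g$, and apply Lemma 1 with $Y_P=0$, $\alpha_n=\beta_n=C\epsilon_n$ and $\nu_n=C\sqrt{\mathsf D}/n$. This gives $Y\prec\sqrt{\mathsf D/n}$, which is the claim for $n\ge n_0$.

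*Steps with $n\le n_0$.* Assume $m_r\le m_s$. By (9),

$$x'=\operatorname{tr}S_rS_s-\frac{z^\top S_rS_sS_rz}{\ell_r}-\frac{z^\top S_sS_rS_sz}{\ell_s}+\frac{(z^\top S_rS_sz)^2}{\ell_r\ell_s}.$$

From $R=S-S^2+S^2R$ and (12),

$$\operatorname{tr}S_rS_s-\operatorname{tr}S_r^2S_s-\operatorname{tr}S_rS_s^2=x+O(\omega/m_r).$$

The matrices $S_rS_sS_r$ and $S_sS_rS_s$ have trace $O(\omega)$ and Frobenius norm $O(\omega m_r^{-1/2})$. The matrix $S_rS_s$ has trace $x+O(\omega)=O(1/m_s)$ and Frobenius norm $O(m_s^{-1}m_r^{-1/2})$. Apply (16), and use $\bar x'=\bar x+\bar x^2+O(m_s^{-3})$. This gives

$$x'-\bar x'=(1+x+\bar x)(x-\bar x)+X,\qquad X=O_n(\omega m_r^{-1/2}),\qquad \mathbb E_nX=O(g\omega/m_r).$$

Now take $Y=m_s(x-\bar x)$. By (14), its coefficient is at most $1+\bar x+C\Delta_s/m_s^2$, and $\sum_{n=1}^{n_0}\bar x\le n_0/\mathsf D\le2$. The first part of the proof gives $Y\prec1/m_r$ at time $n_0$. Lemma 1 with $\beta_n=Cm_r^{-2}$ and $\nu_n=Cm_r^{-3/2}$ then gives $Y\prec1/m_r$ for all $n\le n_0$. ∎

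### B.3 Members rarely become inactive

**Lemma 4.** *For every $q$, $\mathbb P(\mathcal A_{n+1}\setminus\mathcal A_n)\le C_qm^{-q}$.*

*Proof.* By (8), (12) and Markov's inequality, the bound holds for a failure of $\ell\ge1/2$. By Lemmas 2 and 3, it holds for a failure of either of the first two conditions in (11). For the third condition we use a barrier argument.

By (8) and the Paley–Zygmund inequality, there is $\pi_0\in(0,1/2]$, depending only on $\mu_4$, such that

$$\mathbb P\big(z^\top Bz\ge\tfrac12\operatorname{tr}B\big)\ge2\pi_0\qquad\text{for all }B\succeq0.$$

Set

$$\delta=\pi_0/12,\qquad \varepsilon=\pi_0\delta/8,\qquad A_*=8/\varepsilon^2,\qquad n_1=2\lfloor\varepsilon\Delta/4\rfloor\in[\varepsilon\Delta/4,\varepsilon\Delta/2].$$

Call a real number $t$ *admissible* at time $n$ if $\Lambda_n+tI$ is positive definite and $\lambda+\operatorname{tr}(\Lambda_n+tI)^{-1}\le3$. An admissible number stays admissible as $n$ decreases.

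Suppose $t$ is admissible, and let $B=(\Lambda_n+(t-\delta)I)^{-1}$. Since $\Lambda_n+tI\succeq I/3$, we have

$$\lambda+\operatorname{tr}B\le6,\qquad \operatorname{tr}B-\operatorname{tr}(\Lambda_n+tI)^{-1}\le\delta\operatorname{tr}B^2.$$

Reading $z$ lowers $\operatorname{tr}B$ by $z^\top B^2z/(\lambda+z^\top Bz)$. With conditional probability at least $2\pi_0-12\delta=\pi_0$, the numerator is at least $\frac12\operatorname{tr}B^2$ and the denominator is at most $1/(2\delta)$. In that case $t-\delta$ is admissible at time $n-1$.

If the member is active at time $n_1$, then $t=\varepsilon n_1$ is admissible at that time. Indeed,

$$(\Lambda+tI)^{-1}-R\preceq n_1\varepsilon^{-1}R^2,\qquad \operatorname{tr}R^2\le2/\Delta,\qquad \tau\le2.$$

By binomial domination, the next $n_1/2$ steps contain at least $\pi_0n_1/4$ successes, except with probability $e^{-\pi_0n_1/16}$. These successes lower the barrier by at least $2\varepsilon n_1$. Then $\Lambda_n\succeq\varepsilon n_1I$ for all $n\le n_1/2$, which gives $\|R_n\|\le A_*/m$.

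For $n>n_1/2$ we always have $\|R_n\|\le1/n\le A_*/m$. So the third condition can fail only when $m\le2\Delta$, and it does so with probability at most $e^{-c\Delta}$. ∎

## Appendix C: Proof of Proposition 1

### C.1 The residual vectors

For an active member let

$$u=Sb-\chi Szz^\top(I+S)b,$$

and let $u=0$ otherwise. By (9), $b'=b+u$ on $\mathcal A^+_{n-1}$. For an $\mathcal F_n$-measurable unit vector $v$, (8), (12) and (15) give

$$\langle v,u\rangle=O_n(|b|/m),\qquad |\mathbb E_nu|=O(g|b|/m^2). \tag{19}$$

Take two active members with $m_r\le m_s$. By (14) and (15),

$$\chi_r\chi_s\,z^\top S_rS_sz=x_{rs}+\varphi(B)+O_n(g\omega),\qquad B=S_rS_s-x_{rs}(S_r+S_s).$$

The left side is $O_n(1/m_s)$. Also $\|B\|=O(\omega)$ and $|B|_F=O(\omega\sqrt{m_r})$. In the expansion of $\langle u_r,u_s\rangle$, every term except $\chi_r\chi_s(z^\top S_rS_sz)(z^\top b_r)(z^\top b_s)$ is $O_n(\omega|b_r||b_s|)$. Hence

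$$\langle u_r,u_s\rangle=\big(x_{rs}+\varphi(B)\big)(z^\top b_r)(z^\top b_s)+O_n(g\omega|b_r||b_s|). \tag{20}$$

By (8), the term containing $\varphi(B)$ has conditional mean $O(\omega|b_r||b_s|)$.

Take $r=s$ in (20), and use (14) and (19). We obtain

$$\mathbb E_n|b+u|^2\le\Big(1+\frac1m+\frac{C\Delta}{m^2}\Big)|b|^2,\qquad |b+u|^2-|b|^2=O_n(|b|^2/m).$$

Apply Lemma 1 to $Y=m|b|^2$, with $\alpha_n=C\Delta/m^2$ and $\beta_n=\nu_n=0$. Its initial value is at most $2P|\bar b|^2=2\Delta Q$. Writing $\tilde b=b\mathbf 1_{\mathcal A}$ and using (10), we get

$$|\tilde b_r|\prec\mathfrak b_r:=\sqrt{Q_r\Delta_r/m_r},\qquad K_{rr}\mathfrak b_r^2\le Q_r,\qquad K_{rs}\mathfrak b_r\mathfrak b_s\le\sqrt{Q_rQ_s}. \tag{21}$$

The increment of $\tilde b$ is $\tilde u=u-\iota(\tilde b+u)$, where $\iota$ indicates that the member becomes inactive in this step. By Lemma 4, $\iota\prec m^{-2}$. Therefore (19) and Lemma 2 give

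$$\langle v,\tilde u_r\rangle\prec\mathfrak b_r/m_r,\qquad |\mathbb E_n\tilde u_r|\prec\mathfrak b_r/m_r^2. \tag{22}$$

Write $\underline m=\min(m_r,m_s)$. We claim that

$$\langle\tilde u_r,\tilde u_s\rangle=\bar x'_{rs}(z^\top\tilde b_r)(z^\top\tilde b_s)+\rho_{rs},\qquad \rho_{rs}\prec\omega\sqrt{\underline m}\,\mathfrak b_r\mathfrak b_s,\qquad \mathbb E_n\rho_{rs}\prec\omega\mathfrak b_r\mathfrak b_s. \tag{23}$$

For $\langle u_r,u_s\rangle$ this follows from (20), because $x_{rs}-\bar x'_{rs}\prec\omega$ for active members by Lemma 3 and (10). The terms containing $\iota_r$ or $\iota_s$ are $\prec\omega\mathfrak b_r\mathfrak b_s$. Indeed, (19) and (20) give $\langle\tilde b_r+u_r,u_s\rangle\prec\mathfrak b_r\mathfrak b_s/m_s$ in either order, and $\iota_r\iota_s\prec\omega$.

### C.2 Pairwise terms

Define $\Gamma_{rs}(n)=K_{rs}\langle\tilde b_r,\tilde b_s\rangle$. Then $\Gamma_{rs}(P)=Q_{rs}$ and $\Gamma_{rs}(0)=\langle\tilde e_r,\tilde e_s\rangle$, where $\tilde e_r$ is $e_r$ times the indicator that member $r$ is active at time $0$. Since $K'_{rs}\bar x'_{rs}=J_{rs}=K_{rs}-K'_{rs}$, equation (23) gives

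$$\Gamma_{rs}'-\Gamma_{rs}=K'_{rs}\big(\langle\tilde b_r,\tilde u_s\rangle+\langle\tilde u_r,\tilde b_s\rangle\big)+J_{rs}\varphi(\tilde b_r\tilde b_s^\top)+K_{rs}'\rho_{rs}. \tag{24}$$

By (10) and (21)–(23), this increment is $\prec\sqrt{Q_rQ_s}/\underline m$, and its conditional mean is $\prec\sqrt{Q_rQ_s}/\underline m^2$. Applying Lemma 1 with $\alpha_n=0$, and separately summing the means, we find

$$\Gamma_{rs}(n)-Q_{rs}\prec\sqrt{Q_rQ_s/\underline m},\qquad |\mathbb E\Gamma_{rs}(0)-Q_{rs}|\le\frac{C\sqrt{Q_rQ_s}}{\min(\Delta_r,\Delta_s)}. \tag{25}$$

### C.3 Full error

Put

$$F_n^2=\sum_{r,s}a_ra_s\Gamma_{rs}(n),\qquad \mathcal E=\max_n\|F_n^2-\bar F^2\|_p,\qquad W_n=\sum_r\frac{|a_r|\sqrt{Q_r}}{m_r}.$$

Then $F_P=\bar F$ and $F_0=|\sum_ra_r\tilde e_r|$. The number $\mathcal E$ is finite by (25), and $\|F_n\|_{2p}\le\bar F+\sqrt{\mathcal E}$. The Minkowski and Cauchy–Schwarz inequalities give

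$$\sum_{n\ge1}W_n^2\le W^2,\qquad \sum_{n\ge1}\omega\le\frac1{\sqrt{\Delta_r\Delta_s}},\qquad \sum_{n\ge1}\omega^2\underline m\le\frac1{\Delta_r\Delta_s}. \tag{26}$$

Multiply (24) by $a_ra_s$ and sum over $r,s$. For each of the three resulting terms, we bound the partial sums over time in $L^p$ by Lemma 1 with $\alpha_n=0$.

*First term.* This is $2\sum_sa_s\langle v_s,\tilde u_s\rangle$, where $v_s=\sum_ra_rK'_{rs}\tilde b_r$. Apply the Cauchy–Schwarz inequality for the positive semidefinite matrix $K'\preceq K$ to each coordinate of $v_s$. It gives

$$|v_s|\le\sqrt{K'_{ss}}\,F_n.$$

By (21), (22) and Hölder's inequality, the term has $L^p$ norm at most $C\|F_n\|_{2p}W_n$. Its conditional mean has norm at most $C\|F_n\|_{2p}\sum_s|a_s|\sqrt{Q_s}/m_s^2$. The total contribution is at most $C(\bar F+\sqrt{\mathcal E})W$.

*Second term.* This is the martingale difference $\varphi(\Xi)$, where $\Xi=\sum_{r,s}a_ra_sJ_{rs}\tilde b_r\tilde b_s^\top\succeq0$. By (8), its norm is at most $C\|\operatorname{tr}\Xi\|_p$. Since $\operatorname{tr}\Xi=\sum_{r,s}a_ra_s\bar x_{rs}\Gamma_{rs}$, (10) and (25) give

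$$\|\operatorname{tr}\Xi\|_p\le\Big|\sum_{r,s}a_ra_s\bar x_{rs}Q_{rs}\Big|+C\sum_{r,s}|a_ra_s|\sqrt{Q_rQ_s}\;\omega\sqrt{\underline m}. \tag{27}$$

To bound the deterministic sum, introduce the tensors

$$\Theta_j=\sum_ra_r\,\bar b_r\otimes(H_r/\sqrt P)^{\otimes j},\qquad j\ge0.$$

They satisfy $|\Theta_j|^2=\sum_{r,s}a_ra_s\gamma_{rs}^j\langle\bar b_r,\bar b_s\rangle$, so $\sum_j|\Theta_j|^2=\bar F^2$. Expanding in powers of $\gamma_{rs}$,

$$\frac{\bar x_{rs}}{1-\gamma_{rs}}=\sum_jc_j\gamma_{rs}^j,\qquad c_j=\frac1P\sum_{i=0}^{j-1}\Big(1-\frac nP\Big)^i\le\min\Big(\frac jP,\frac1n\Big).$$

It follows that

$$\sum_jc_j^2\gamma_{rr}^j\le\frac{\min(2\Delta_r^{-2},n^{-2})}{1-\gamma_{rr}}\le\frac8{(1-\gamma_{rr})m_r^2}.$$

By the Cauchy–Schwarz inequality and then the triangle inequality,

$$0\le\sum_{r,s}a_ra_s\bar x_{rs}Q_{rs}=\sum_jc_j|\Theta_j|^2\le\bar F\sum_r|a_r||\bar b_r|\Big(\sum_jc_j^2\gamma_{rr}^j\Big)^{1/2}\le3\bar FW_n.$$

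With (26) and (27), the second term contributes at most $C(\bar FW+W^2)$.

*Third term.* Treat each pair separately. By (21), (23) and (26), the total contribution is at most $CW^2$.

Altogether $\mathcal E\le C(\bar FW+\sqrt{\mathcal E}\,W+W^2)$, and hence $\mathcal E\le C(\bar FW+W^2)$. If $\bar F>W$, use $|F_0-\bar F|\le|F_0^2-\bar F^2|/\bar F$. Otherwise use $|F_0-\bar F|\le|F_0^2-\bar F^2|^{1/2}$. In both cases,

$$\|F_0-\bar F\|_p\le CW. \tag{28}$$

By Lemma 4, $F=F_0$ outside an event of probability at most $C\sum_r\Delta_r^{-p}$. Markov's inequality now proves part (i).

### C.4 Inactive members

From now on assume (D). We use the following result [16, Theorem 1.1]: the orthogonal projection of $z$ onto a fixed $l$-dimensional subspace has density at most $(C\mu_*)^l$. For an $n\times N$ matrix $X$, let $\varsigma(X)$ be its $\min(n,N)$-th singular value. Let $Z$ have rows $z_1,\dots,z_n$.

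**Lemma 5.** *Let $q\ge2$ be an integer, and let $U$ be a fixed matrix with $N$ orthonormal columns. If $|n-N|\ge(3q+1)^2$, then $\|\varsigma(ZU)^{-1}\|_q\le C_q(n+N)^2$.*

*Proof.* Put $X=ZU$. If $n\le N$, then

$$\varsigma(X)^{-2}\le\operatorname{tr}(XX^\top)^{-1}=\sum_id_i^{-2},$$

where $d_i$ is the distance from row $i$ to the span of the other rows. Conditioning on those rows gives $\mathbb P(d_i\le t)\le(Ct)^l$ for every integer $l\le N-n+1$. Hence $\|\varsigma(X)^{-1}\|_q\le C_q\sqrt n$ when $N-n\ge q$. For a square matrix of size $j$, the same argument gives $\mathbb P(\varsigma\le t)\le C_jt$.

Now let $n\ge N+l^2$ with $l=3q+1$, and put $j=\min(N,l)$. Let $X_1$ consist of the first $N-j$ rows. Its kernel has dimension $j$ almost surely. Let $t_*$ be the minimum of $|Xv|$ over unit vectors $v$ in this kernel.

Conditionally on $X_1$, the other rows restricted to the kernel contain $l$ independent square blocks. So $\mathbb P(t_*\le t)\le(C_lt)^l$, and $\|t_*^{-1}\|_{3q}\le C_q$. Splitting a vector along the kernel and its orthogonal complement gives

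$$\varsigma(X)^{-1}\le\varsigma(X_1)^{-1}+t_*^{-1}\big(1+|X|_F\,\varsigma(X_1)^{-1}\big),$$

where $\varsigma(X_1)^{-1}=0$ if $X_1$ is empty. Apply Hölder's inequality and the first case with exponent $3q$. ∎

**Lemma 6.** *For every $q$, if $\Delta$ exceeds a constant depending on $q$, then $\mathbb E_n|e|^q\le C_q(m^7|b_n|)^q$ on $\mathcal A_n$, for all $n\ge1$.*

*Proof.* Condition on $\mathcal F_n$. Write $\Lambda=\Lambda_n$ and

$$G=(\lambda I+Z\Lambda^{-1}Z^\top)^{-1},\qquad \hat R=(\Lambda+Z^\top Z)^{-1},\qquad w=\Lambda^{-1}Z^\top GZb.$$

Then

$$e=(\Lambda+Z^\top Z/\lambda)^{-1}(\Lambda+nI)b=b-w+n(\Lambda+Z^\top Z/\lambda)^{-1}b.$$

We have $w^\top\Lambda w\le\|G\||Zb|^2$ and $|Zw|\le|Zb|$. Also $\lambda\le\tau_P=1$. Therefore

$$|e|\le(1+n\|\hat R\|)|b|+\sqrt{\|\hat R\|(1+\|G\|)}\;|Zb|. \tag{29}$$

By (10) and (11), for large $\Delta$,

$$\operatorname{tr}R^2\le\frac{m+\sqrt\Delta}{m^2}\le\frac1{n+1+\Delta/2}. \tag{30}$$

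*The norm of $\hat R$.* Let the $N$ columns of $U$ be the eigenvectors of $\Lambda$ with eigenvalues below $1$. If $N=0$, then $\|\hat R\|\le1$. Otherwise (30) gives

$$1\le N\le\frac{(n+1)^2}{n+1+\Delta/2}.$$

Hence $n+1\ge\sqrt{\Delta/2}$ and $n-N\ge\frac12\sqrt{\Delta/2}-1$, so Lemma 5 applies to $ZU$.

Let $B=\Lambda^{-1/2}(I-UU^\top)$. Then $|B|_F^2\le(n+1)\operatorname{tr}R\le2(n+1)$, so $|ZB|_F=O_n(n)$. Suppose $v^\top(\Lambda+Z^\top Z)v\le1$, and let $v_\perp=(I-UU^\top)v$. Then $|v_\perp|\le1$, $|Zv_\perp|\le|ZB|_F$ and $|Zv|\le1$. Thus

$$\|\hat R\|^{1/2}\le1+\frac{1+|ZB|_F}{\varsigma(ZU)}.$$

For large $\Delta$, the conditional $L^{4q}$ norm of the right side is $O(m^3)$.

*The norm of $G$.* Let $N_*=n+\lfloor\Delta/4\rfloor$. By (30), the $N_*$ largest eigenvalues of $R$ sum to at most

$$(N_*\operatorname{tr}R^2)^{1/2}\le1-\frac{\Delta}{8m}.$$

Since $\tau\ge1-\sqrt\Delta/m$, the remaining eigenvalues and $\lambda$ together sum to at least $2/m$. If $\lambda\ge1/m$, then $\|G\|\le m$.

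Otherwise, cut the eigenvalues of $R$, in decreasing order, into consecutive blocks of length $N_*$. For each complete block $i$, let $\rho_i$ be its smallest eigenvalue and $U_i$ its matrix of eigenvectors. The eigenvalues after the first block sum to at most $N_*\sum_i\rho_i$, so $\sum_i\rho_i\ge m^{-2}$. Since $\Lambda^{-1}\succeq R$, we have $G^{-1}\succeq\sum_i\rho_i\varsigma(ZU_i)^2I$. By Jensen's inequality,

$$\|G\|\le m^2\,\frac{\sum_i\rho_i\,\varsigma(ZU_i)^{-2}}{\sum_i\rho_i}.$$

By Lemma 5, the conditional $L^{2q}$ norm of $\|G\|$ is $O(m^6)$.

Finally, $|Zb|=O_n(\sqrt n|b|)$. Substitute these bounds in (29) and apply Hölder's inequality. ∎

We can now finish. Decompose according to the step at which a member becomes inactive. Lemmas 4 and 6 and (21) give

$$\big\||e-\tilde e|\big\|_{2p}\le\sum_{n\ge1}\big\||e|\mathbf 1_{\mathcal A_n}\big\|_{4p}\,\mathbb P(\mathcal A_n\setminus\mathcal A_{n-1})^{1/(4p)}\le C\sqrt Q\sum_{n\ge1}m^{-2}\le\frac{C\sqrt Q}\Delta.$$

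Hence $\|F-F_0\|_p\le CW$, and (28) gives (3). Since $|\tilde e_r|\prec\sqrt{Q_r}$ by (21), we also have

$$\big\|\langle e_r,e_s\rangle-\langle\tilde e_r,\tilde e_s\rangle\big\|_p\le\frac{C\sqrt{Q_rQ_s}}{\min(\Delta_r,\Delta_s)}.$$

Together with (1) and (25), this gives (4) and completes the proof of Proposition 1. ∎
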